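# Divergence of an extended splitting method under local estimates of the cocoercivity constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong's extended splitting method for monotone inclusions of three operators needs the cocoercivity constant of its forward operator, and Dong asked for a local approximation of this constant. We show that both standard secant approximations can fail on convex quadratic programs of fixed dimension, whatever safety factor is used. For all admissible constant parameters and every $\ell>0$, there are a program in $\mathbb R^4$ and a starting point for which the iterates grow geometrically, although the Lipschitz quotient between any two of them equals $\ell$. Under an explicit condition on the parameters, the iterates can also grow geometrically in $\mathbb R^8$ while all cocoercivity quotients within a window of prescribed length exceed a prescribed number. This condition is not needed if relative errors are allowed. In the other direction, a local cocoercivity test forces the residual to zero if the steplength is capped, and we find the critical cap for the parameter $t=2$ under the same condition. A cocoercivity test averaged over the whole history gives weak convergence of the error-free method without a cap.

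**Keywords** Monotone inclusions · Splitting method · Cocoercivity · Self-adaptive steplength · Counterexample

**Mathematics Subject Classification** 47H05 · 65K15 · 90C25

## 1 Introduction

Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces. We consider the inclusion

$$0\in C(x)+A(x)+Q^*B(Qx-q),\tag{1}$$

where $A$ and $B$ are maximal monotone, $Q:\mathcal H\to\mathcal G$ is bounded and linear, $q\in\mathcal G$, and $C:\mathcal H\to\mathcal H$ is $c_0$-cocoercive for some $c_0>0$. We assume that (1) has a solution. The main example is the optimality condition of the convex problem

$$\min_x\ h(x)+f(x)+g(Qx-q),\tag{2}$$

with $C=\nabla h$, $A=\partial f$ and $B=\partial g$.

Dong [1] extended the projective splitting method of Eckstein and Svaiter [2] to (1); see also [3]. The extended method evaluates $C$ once per iteration, at the primal iterate $x^k$, and takes a self-adaptive steplength. It has scaling factors $\alpha,\beta$, a real parameter $t$, a relaxation factor $\theta\in(0,2)$ and a constant $c$. Without errors, it converges weakly if $c\le c_0$ and

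$$4\Big(\alpha-\frac1{4c}\Big)>t^2\beta s^2,\qquad\text{where } s\ge\|Q\|.\tag{3}$$

The number $c_0$ is often unknown. Dong asks whether it can be approximated locally [1, Sect. 7], and whether $\alpha$ can be adapted when $C$ is present [1, Sect. 6].

Two approximations need no further evaluation of $C$. They are the Lipschitz quotient and the cocoercivity quotient of two iterates,

$$L(x,x')=\frac{\|Cx-Cx'\|}{\|x-x'\|},\qquad R(x,x')=\frac{\langle Cx-Cx',x-x'\rangle}{\|Cx-Cx'\|^2}.$$

Both have been successful elsewhere. Malitsky and Mishchenko [6] use $L$ at consecutive iterates of gradient descent. Secant quotients at consecutive iterates also give convergent adaptive versions [7,8] of the Vũ–Condat method [4,5] for convex problems, and that method is closely related to Dong's when $t=2$. Diakonikolas [9] tests $R$ at consecutive iterates of the Halpern iteration. For backtracking and other adaptive schemes, see [10–12].

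In this article, we show that these successes do not carry over to the extended method.

- The quotient $L$ fails for all admissible parameters, even when it is monitored on all pairs of iterates (Theorem 4.1).
- The quotient $R$, monitored on a window of any fixed length, fails under an explicit condition on the parameters (Theorem 4.2). The condition holds for Dong's steplength whenever $\theta\alpha\beta\ge4$. With any positive tolerance for relative errors in the resolvent of $A$, no condition is needed (Theorem 4.3).

All these examples are convex quadratic programs in at most eight variables, with specially chosen starting points. We know of no earlier examples of this kind for projective splitting.

Two positive results show the extent of the obstruction. A test of $R$ at consecutive iterates makes the residual vanish if the steplength is capped (Theorem 5.1), and our examples identify the critical cap in the cases stated in Corollary 5.1. An average of $R$ over the whole history gives weak convergence without a cap, and requires storing only two more vectors (Theorem 5.2).

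Section 2 collects definitions and known facts, and Sect. 3 states the method. Sections 4 and 5 prove the negative and the positive results. Section 6 compares them with existing methods, and Sect. 7 concludes.

## 2 Preliminary results

**Definition 2.1** An operator $C:\mathcal H\to\mathcal H$ is $c_0$-cocoercive if
$$\langle Cx-Cx',x-x'\rangle\ge c_0\|Cx-Cx'\|^2\qquad\forall x,x'\in\mathcal H.$$

We put $R(x,x')=+\infty$ when $Cx=Cx'$. Then $c_0\le R\le 1/L$. If $C$ is the gradient of a convex function, the Baillon–Haddad theorem [15] gives $\inf R=1/\sup L$. So for (2), both quotients approximate the same global constant.

**Definition 2.2** A *quadratic instance* is a finite-dimensional problem (2) with $q=0$ in which $h$ is a convex quadratic form, $f$ is a convex quadratic form plus the indicator function of a subspace, and $g$ is the indicator function of a subspace.

For $w=(x,u)\in\mathcal H\times\mathcal G$, let
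$$M(w)=(Ax+Q^*u)\times(B^{-1}u-Qx+q),\qquad T(w)=M(w)+(Cx,0).$$
The operator $M$ is monotone, and $T$ is maximal monotone [1, Lemma 2.1]. The Kuhn–Tucker set $Z=T^{-1}(0)$ is nonempty, and the primal parts of its elements are the solutions of (1). For a quadratic instance, $0\in Z$.

The following facts are standard [15].

**Lemma 2.1** *(i) If $w^k\rightharpoonup w$, $\eta^k\in T(w^k)$ and $\eta^k\to0$, then $w\in Z$.*

*(ii) (Opial) If $\|w^k-w^*\|$ converges for every $w^*\in Z$, and every weak cluster point of $\{w^k\}$ lies in $Z$, then $\{w^k\}$ converges weakly to a point of $Z$.*

We identify $\mathbb C^n$ with $\mathbb R^{2n}$. We write $(x,y)=\sum_jx_j\bar y_j$ for the Hermitian product, so that $\langle x,y\rangle=\operatorname{Re}(x,y)$. An inequality such as $(a,y)>0$ includes the statement that the number is real.

**Lemma 2.2** *If $a,y\in\mathbb C^n$ and $(a,y)>0$, then some convex quadratic form has a complex-linear gradient that maps $y$ to $a$.*

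*Proof* The form $\xi\mapsto|(\xi,a)|^2/(2(a,y))$ has gradient $\xi\mapsto(\xi,a)a/(a,y)$. □

## 3 Splitting methods

We call the parameters *admissible* if $\alpha,\beta,c,s>0$, $t\in\mathbb R$, $\theta\in(0,2)$, $\bar\gamma\in(0,+\infty]$, and the strict inequality in (3) holds. All problems below satisfy $\|Q\|\le s$. We do not assume $c\le c_0$.

For $\zeta=(p,e)\in\mathcal H\times\mathcal G$, define
$$K\zeta=\big(\alpha p-Q^*e,\ (1-t)Qp+e/\beta\big),\qquad \psi_c(\zeta)=\langle K\zeta,\zeta\rangle-\frac{\|p\|^2}{4c}.$$

**Algorithm 3.1**

Step 0. Choose admissible parameters and $w^0=(x^0,u^0)$. Set $k=0$.

Step 1. Compute
$$\begin{aligned}
y^k&=(\alpha I+A)^{-1}(\alpha x^k-Cx^k-Q^*u^k),& \hat y^k&=(1-t)x^k+ty^k,\\
v^k&=(\beta I+B)^{-1}\big(\beta(Q\hat y^k-q)+u^k\big),& b^k&=u^k+\beta(Q\hat y^k-q-v^k).
\end{aligned}$$
Put $\zeta^k=(p^k,e^k)=(x^k-y^k,\,u^k-b^k)$. If $\zeta^k=0$, stop. Otherwise put
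$$d^k=K\zeta^k=\big(\alpha p^k-Q^*e^k,\ v^k-Qy^k+q\big).$$

Step 2. Compute
$$\gamma_k=\min\Big\{\bar\gamma,\ \theta\frac{\psi_c(\zeta^k)}{\|d^k\|^2}\Big\},\qquad w^{k+1}=w^k-\gamma_kd^k.\tag{4}$$
Increase $k$ by one and go to Step 1.

**Remark 3.1** For $\bar\gamma=+\infty$, this is [1, Algorithm 3.1] without errors. The numbers $t_{1,k}$ and $t_{2,k}$ there equal $\psi_c(\zeta^k)$ and $\|d^k\|^2$. Writing such methods in terms of a nonsymmetric operator $K$ is the viewpoint of [13,14].

**Remark 3.2** Consider a rule such as $c\leftarrow\min\{c,\tau/L\}$ or $c\leftarrow\min\{c,\tau R\}$, where $\tau>0$ is a safety factor and $\alpha,\beta$ change only when $c$ does. While the monitored quotients are acceptable, the rule simply runs Algorithm 3.1. A divergent run on which they are always acceptable therefore defeats the rule.

Step 1 assigns vectors $\zeta=(p,e)$ and $d$ to every point $w=(x,u)$. They vanish if $w\in Z$. Since $\alpha p-Cx-Q^*u\in Ay$ and $b\in Bv$, we have
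$$d-(Cx,0)\in M(w-\zeta).\tag{5}$$
In particular, the algorithm stops only at a point of $Z$. From now on we consider runs that do not stop.

**Lemma 3.1** *(i) The quantities $\psi_c(\zeta)$, $\|\zeta\|^2$ and $\|K\zeta\|^2$ are bounded by constant multiples of one another. Hence $\{\gamma_k\}$ lies in a compact subset of $(0,\infty)$.*

*(ii) Take two points $w,w'$, and let $\delta$ denote the difference of corresponding quantities. Then*
$$\langle\delta d,\delta w\rangle\ge\langle K\delta\zeta,\delta\zeta\rangle+\langle Cx-Cx',\delta x-\delta p\rangle.\tag{6}$$
*If $R(x,x')\ge\hat c>0$, then*
$$\langle\delta d,\delta w\rangle\ge\psi_{\hat c}(\delta\zeta).\tag{7}$$

*(iii) There is a constant $\kappa$ such that, for all $k$ and all $w^*\in Z$,*
$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2+\kappa\|d^k\|^2.\tag{8}$$

*(iv) If $d^k\to0$, then every weak cluster point of $\{w^k\}$ lies in $Z$.*

*Proof* (i) We have
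$$\psi_c(\zeta)\ge\Big(\alpha-\frac1{4c}\Big)\|p\|^2-|t|s\|p\|\|e\|+\frac{\|e\|^2}{\beta},$$
and this form is positive definite by (3). Also $\psi_c(\zeta)\le\|K\zeta\|\|\zeta\|\le\|K\|\|\zeta\|^2$.

(ii) Inequality (6) follows from (5) and the monotonicity of $M$. If $R\ge\hat c$, its last term is at least
$$\hat c\|Cx-Cx'\|^2-\|Cx-Cx'\|\|\delta p\|\ge-\|\delta p\|^2/(4\hat c).$$

(iii) Expand the left-hand side by (4), apply (7) with $w'=w^*$ and $\hat c=c_0$, and use (i).

(iv) By (5), $d^k+(Cy^k-Cx^k,0)\in T(w^k-\zeta^k)$. By (i), $\zeta^k\to0$. As $C$ is Lipschitz continuous, Lemma 2.1(i) applies. □

## 4 Divergence

We say that a run *diverges geometrically* if $\|x^k\|$ and $\|d^k\|$ are positive constant multiples of $\varrho^k$ for some $\varrho>1$.

Our examples are built from blocks with
$$\mathcal H=\mathbb C^2,\qquad\mathcal G=\mathbb C,\qquad Qx=rx_2,\qquad 0<r\le s.$$
A block has *type I* if $g$ is the indicator function of $\{0\}$, and *type II* if $g=0$. When $A$ and $C$ are complex-linear, so are the maps $w\mapsto\zeta$ and $w\mapsto d$. We call $w\ne0$ a *mode with eigenvalue* $m\in\mathbb C$ if $d=mw$.

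Put $\Delta_r=\alpha+(1-t)\beta r^2$. It is positive by (3), because $t^2/4\ge t-1$. Define the following rational functions of $m$. For both types,
$$\rho_1=\frac m{\alpha-m},\qquad\chi_1=\alpha\rho_1.$$
For type I,
$$\rho_2=\frac{m-\beta r^2}{\Delta_r-m},\qquad\chi_2=\alpha\rho_2+\frac{r^2}m,\qquad U=-\frac rm.$$
For type II,
$$\rho_2=\frac{m(m-1/\beta)}{(t-1)r^2-(m-\alpha)(m-1/\beta)},\qquad\chi_2=m(1+\rho_2),\qquad U=\frac{(1-t)r\rho_2}{m-1/\beta}.$$
We call $m$ *regular* if no denominator vanishes.

**Lemma 4.1** *Let $m$ be regular and $y\in\mathbb C^2$. Put*
$$p_j=\rho_jy_j,\qquad x=y+p,\qquad u=Uy_2,\qquad\Sigma=\chi_1|y_1|^2+\chi_2|y_2|^2.$$
*Suppose that $\phi\in\mathbb C^2$ satisfies*
$$(\phi,x)>0,\qquad\Sigma-(\phi,y)>0.\tag{9}$$
*Then there is a quadratic instance of the given type, with complex-linear $A$ and $C$, in which $Cx=\phi$, Step 1 at $w=(x,u)$ produces $y$, and $w$ is a mode with eigenvalue $m$.*

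*Proof* We first check that
$$\alpha p-Q^*u=(\chi_1y_1,\ \chi_2y_2).\tag{10}$$
This is immediate except for the second coordinate in type II. There the definition of $\rho_2$ gives
$$\rho_2\Big(\alpha+\frac{(t-1)r^2}{m-1/\beta}\Big)=m(1+\rho_2),$$
which is the required identity.

Put $a=\alpha p-Q^*u-\phi$. By (9) and (10), $(a,y)>0$. Lemma 2.2 provides $h$ and $f$ with $Cx=\phi$ and $Ay=a$. Then $\alpha y+Ay=\alpha x-Cx-Q^*u$, so Step 1 produces $y$. The first primal coordinate of $d$ is $\alpha p_1=mx_1$.

In type I, $v=0$ and $e=-\beta r(y_2+(1-t)p_2)$. The second primal coordinate of $d$ is $\Delta_rp_2+\beta r^2y_2=mx_2$. The dual coordinate is $-ry_2=mu$.

In type II, $b=0$ and $e=u$. The second primal coordinate is $\alpha p_2-ru=mx_2$, by (10). The dual coordinate is $(1-t)rp_2+u/\beta=mu$. □

The first mode that we need is a slow spiral. It is modelled on the spiral of the Douglas–Rachford method for two nearly parallel lines; see [16]. Here the smooth term turns the spiral outward, while the primal iterates move almost inside the kernel of $C$. Put
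$$\mu(r)=\frac12\Big[\frac1\alpha+\frac{\alpha\beta}{\Delta_r}-\frac1{4c}\Big(\frac1{\alpha^2}+\frac{\beta^2r^2}{\Delta_r^2}\Big)\Big].$$

**Lemma 4.2** *Fix $r\in(0,s]$. For all small $\omega>0$ and all $\lambda\ge1$, there is a block of type I that has a mode $w=(x,u)$ with eigenvalue $i\omega$ and the following properties.*

*(i) The vectors $w,\zeta,d$ do not depend on $\lambda$. As $\omega\to0$,*
$$\omega\|x\|\to r,\qquad\|d\|^2\to2r^2,\qquad\psi_c(\zeta)/\|d\|^2\to\mu(r)>0,$$
*and $p$ has a nonzero limit.*

*(ii) The vector $\phi=Cx$ satisfies $(\phi,x)=1$. For $\lambda=1$, both $\|\phi\|$ and $\|C\|$ stay bounded as $\omega\to0$.*

*(iii) For fixed $\omega$, $\|\phi\|$ is continuous in $\lambda$ and tends to infinity with $\lambda$.*

*Proof* Take $m=i\omega$ and $y_2=1$. Then
$$\chi_1=\frac{-\alpha\omega^2+i\alpha^2\omega}{\alpha^2+\omega^2},\qquad\chi_2=\alpha\rho_2-\frac{ir^2}\omega,\qquad\rho_2\to-\frac{\beta r^2}{\Delta_r}.$$
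For small $\omega$, the imaginary parts of $\chi_1$ and $\chi_2$ have opposite signs. So there is a unique $y_1>0$ for which $\Sigma$ is real, and $\omega y_1\to r$. It follows that
$$\Sigma\to-r^2\Big(\frac1\alpha+\frac{\alpha\beta}{\Delta_r}\Big),\qquad\omega x\to(r,0),\qquad p\to\Big(\frac{ir}\alpha,-\frac{\beta r^2}{\Delta_r}\Big).$$
The last two limits are linearly independent over $\mathbb C$. Hence the equations
$$(\phi,\omega x)=\omega,\qquad(\phi,p)=1+\lambda-\Sigma$$
have a unique solution $\phi$ for small $\omega$. For $\lambda=1$, this solution converges as $\omega\to0$.

We have $(\phi,x)=1$ and $\Sigma-(\phi,y)=\lambda$, so Lemma 4.1 applies. The operator given by Lemma 2.2 has norm $\|C\|=\|\phi\|^2$. This proves (ii), and (iii) follows from the second equation for $\phi$.

Finally, $d=i\omega w\to((ir,0),-r)$ and $e=-\beta r(1+(1-t)p_2)\to-\alpha\beta r/\Delta_r$. Therefore
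$$\langle K\zeta,\zeta\rangle=\langle d,\zeta\rangle\to r^2\Big(\frac1\alpha+\frac{\alpha\beta}{\Delta_r}\Big).$$
This gives the limits in (i). The limit $\mu(r)$ is positive by Lemma 3.1(i). □

**Theorem 4.1** *For all admissible parameters and every $\ell>0$, there are a quadratic instance with $\mathcal H=\mathbb R^4$, $\mathcal G=\mathbb R^2$ and a starting point such that Algorithm 3.1 diverges geometrically and*
$$L(x^j,x^k)=\ell\qquad\text{for all }j\ne k.$$
*If only $L(x^j,x^k)\le\ell$ is required, then $\|C\|$ can be bounded independently of $\ell$.*

*Proof* Apply Lemma 4.2 with $r=s$ and $\lambda=1$. For small $\omega$ we have $\|\phi\|/\|x\|<\ell$, with $\|C\|$ bounded. If equality is wanted, increase $\lambda$ until $\|\phi\|/\|x\|=\ell$.

Start at the mode $w$. The steplength (4) takes the same value $\gamma>0$ at all nonzero complex multiples of $w$. Hence
$$w^k=(1-i\gamma\omega)^kw,\qquad|1-i\gamma\omega|>1.$$
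For $j\ne k$, the difference $x^j-x^k$ is a nonzero complex multiple of $x$. So $L(x^j,x^k)=\|\phi\|/\|x\|$. □

On this run the cocoercivity quotient equals $1/\|C\|$, so it does reveal the true constant. To hide it, we add a second mode that oscillates quickly and has a large cocoercivity quotient. The self-adaptive steplength makes this mode grow at the same rate as the slow one. A similar persistence of two modes is familiar from the zigzag of steepest descent [17].

Let $\mu_*=\sup_{0<r\le s}\mu(r)$, and let
$$m_*=\begin{cases}\alpha+(1-t)\beta s^2,&t\le1,\\[2pt]\frac12\Big(\alpha+\frac1\beta+\sqrt{(\alpha-\frac1\beta)^2+4(t-1)s^2}\Big),&t>1.\end{cases}$$

**Lemma 4.3** *Let $\hat c\ge c$ and $G>2/m_*$. There is a block that has a mode $w=(x,u)$ with eigenvalue $m$ such that, with $\phi=Cx$ and $\gamma_\circ=2\operatorname{Re}m/|m|^2$,*

*(i) $(\phi,x)>\hat c\|\phi\|^2$;*

*(ii) $0<\gamma_\circ<G$, and $1-\gamma_\circ m$ has modulus one but is not a root of unity;*

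*(iii) $\theta\psi_c(\zeta)<\gamma_\circ\|d\|^2$.*

*Proof* We first choose a block in which $\rho_1\not\equiv\rho_2$ and one of $\chi_1,\chi_2$ has a simple pole in $(2/G,\infty)$.

- If $t>1$, take type II with $r=s$. Then $m_*$ is a simple root of the denominator of $\rho_2$, and $m_*>\max\{\alpha,1/\beta\}$. So $\rho_2$ and $\chi_2$ have a simple pole at $m_*$, whereas $\rho_1$ has none there.
- If $t=1$, take type I with $r=s$. Then $\chi_1$ has a simple pole at $\alpha=m_*$.
- If $t<1$, take type I with $r$ close to $s$, such that $\Delta_r>2/G$ and $\Delta_r\ne\beta r^2$. Then $\chi_2$ has a simple pole at $\Delta_r$.

In the last two cases, $\rho_1(0)=0\ne\rho_2(0)$.

All these functions are real on the real axis, and they change sign at a simple pole. So there is a regular real $m_0>2/G$ at which $\rho_1\ne\rho_2$ and $\max\{\chi_1,\chi_2\}>0$. Choose $y\in\mathbb R^2$ with $y_1y_2\ne0$ and $\Sigma>0$ at $m_0$. Since $\det(x,y)=(\rho_1-\rho_2)y_1y_2$, the vectors $x$ and $y$ are linearly independent. For small $\epsilon\in(0,1/\hat c)$, the vector $\phi=\epsilon x$ satisfies (9) and (i).

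Now keep $y$ fixed, and let $m$ vary in a small complex neighbourhood of $m_0$. Define $\phi$ by requiring that $(\phi,x)$ and $\Sigma-(\phi,y)$ keep their values at $m_0$. By linear independence, $\phi$ is well defined and continuous in $m$. Thus (9), (i) and $0<\gamma_\circ<G$ persist. Since $1-\gamma_\circ m=-m/\bar m$, we obtain (ii) by choosing $m$ with $(\arg m)/\pi$ irrational. Lemma 4.1 then gives the block.

By (i), inequality (7) applies to the points $w$ and $0$. It yields
$$\psi_c(\zeta)\le\psi_{\hat c}(\zeta)\le\langle d,w\rangle=\tfrac12\gamma_\circ\|d\|^2.$$
As $\theta<2$, this proves (iii). □

**Theorem 4.2** *Let the parameters be admissible, and suppose that*
$$\min\{\bar\gamma,\ \theta\mu_*\}>\frac2{m_*}.\tag{11}$$
*Then for every $\hat c>0$ and every integer $N\ge1$, there are a quadratic instance with $\mathcal H=\mathbb R^8$, $\mathcal G=\mathbb R^4$ and a starting point such that Algorithm 3.1 diverges geometrically and*
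$$R(x^j,x^k)\ge\hat c\qquad\text{whenever }0<|j-k|\le N.\tag{12}$$

*Proof* We may assume $\hat c\ge c$. Take the mode $w$ of Lemma 4.3, with $G$ equal to the left-hand side of (11). Choose $r'\in(0,s]$ with $\theta\mu(r')>\gamma_\circ$. Let $w'$ be the mode of Lemma 4.2 for $r'$ and $\lambda=1$. Primes will mark the quantities that belong to $w'$. Put
$$\gamma=\frac{2\operatorname{Re}m}{|m|^2-\omega^2},\qquad z=1-\gamma m,\qquad z'=1-i\gamma\omega.$$
Then $|z|^2=1+\gamma^2\omega^2=|z'|^2$, and $\gamma\to\gamma_\circ$ as $\omega\to0$. For small $\omega$, we have $\gamma<\bar\gamma$, and we may define $\tau>0$ by
$$\tau^2=\frac{\theta\psi_c(\zeta')-\gamma\|d'\|^2}{\gamma\|d\|^2-\theta\psi_c(\zeta)}.\tag{13}$$
Indeed, the numerator and the denominator have positive limits, by Lemmas 4.2(i) and 4.3(iii). In particular, $\tau$ has a positive limit.

Form the direct sum of the two blocks, and start at $(\tau w,w')$. Since $|z|=|z'|$, the steplength at the point $(z^k\tau w,\,z'^kw')$ is
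$$\min\Big\{\bar\gamma,\ \theta\,\frac{\tau^2\psi_c(\zeta)+\psi_c(\zeta')}{\tau^2\|d\|^2+\|d'\|^2}\Big\},$$
which equals $\gamma$ by (13). By induction, $w^k=(z^k\tau w,\,z'^kw')$ for all $k$. So the run diverges geometrically.

For $1\le n\le N$, we have
$$\begin{aligned}&\langle Cx^{k+n}-Cx^k,x^{k+n}-x^k\rangle-\hat c\|Cx^{k+n}-Cx^k\|^2\\&\quad=|z|^{2k}\Big[\tau^2|z^n-1|^2\big((\phi,x)-\hat c\|\phi\|^2\big)+|z'^n-1|^2\big(1-\hat c\|\phi'\|^2\big)\Big].\end{aligned}\tag{14}$$
The bracket does not depend on $k$. As $\omega\to0$, its first term has a positive limit, by Lemma 4.3(i) and (ii). Its second term tends to zero, by Lemma 4.2(ii). Hence all $N$ brackets are positive for small $\omega$, and (12) holds. □

**Remark 4.1** We always have $m_*\ge\alpha$ and $\mu_*\ge\mu(0)>\beta/2$. So for $\bar\gamma=+\infty$, condition (11) holds whenever $\theta\alpha\beta\ge4$. The first experiment in [1] uses $\theta=1.8$, $\alpha=6$ and $\beta=2.25$, for which $\theta\alpha\beta=24.3$.

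**Remark 4.2** For $N=1$, equality can be arranged in (12). Increasing $\lambda$ leaves the iterates unchanged and moves $R(x^k,x^{k+1})$, which does not depend on $k$, continuously to zero. Thus Theorems 4.1 and 4.2 also cover rules that reset $c$ to a fixed multiple of the latest value of $1/L$ or of $R$.

The method of [1] also allows an error $\xi^k$ to be added to the argument of the resolvent of $A$, subject to $\|\xi^k\|\le\sigma_1\|p^k\|$. In that case $\xi^k$ is added to the primal part of $d^k$, and $\langle p^k,\xi^k\rangle$ is added to $\psi_c(\zeta^k)$ in (4). Such errors can sustain the fast mode on their own.

**Theorem 4.3** *For all admissible parameters, all $\sigma_1,\hat c>0$ and every $N\ge1$, there are a quadratic instance with $\mathcal H=\mathbb R^6$, $\mathcal G=\mathbb R^2$, a starting point, and errors with $\|\xi^k\|\le\sigma_1\|p^k\|$, such that the run diverges geometrically and (12) holds.*

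*Proof* Take the mode $w'$ of Lemma 4.2 with $r=s$ and $\lambda=1$. Append a primal coordinate $x_3\in\mathbb C$. On this coordinate, let $Q=0$, let $f$ be the indicator function of $\{0\}$, and let $C=I/(2\hat c)$. Then $y_3=0$ and $p_3=x_3$, whatever the error.

We use the error $(m-\alpha)x_3$ in this coordinate and no other error. The corresponding coordinate of $d$ is then $mx_3$. Fix $z_\circ$ of modulus one that is not a root of unity. For $\gamma>0$, put
$$z'=1-i\gamma\omega,\qquad z=z_\circ z',\qquad m=(1-z)/\gamma.$$
At the point formed by $w'$ and $x_3=\tau>0$, the steplength is
$$F(\gamma)=\min\Big\{\bar\gamma,\ \theta\,\frac{\psi_c(\zeta')+\tau^2(\operatorname{Re}m-1/(4c))}{\|d'\|^2+\tau^2|m|^2}\Big\}.$$
Let $\gamma_\circ=\min\{\bar\gamma,\theta\mu(s)\}$ and $J=[\gamma_\circ/2,2\gamma_\circ]$. As $(\tau,\omega)\to(0,0)$, the number $m$ stays bounded on $J$, and $F\to\gamma_\circ$ uniformly on $J$. So we can fix $\tau>0$ such that, for all small $\omega$, we have $F(J)\subset J$ and $\tau|m-\alpha|\le\sigma_1\|p'\|$ on $J$.

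The continuous function $F$ has a fixed point $\gamma\in J$. With this $\gamma$, the $k$-th iterate consists of $z'^kw'$ and $x_3^k=\tau z^k$, and the error bound holds for every $k$. Identity (14) holds with $1/(4\hat c)$ in place of $(\phi,x)-\hat c\|\phi\|^2$. Since $z\to z_\circ$ as $\omega\to0$, we obtain (12) as before. □

## 5 Convergence

We return to Algorithm 3.1 without errors, applied to an arbitrary problem (1) in Hilbert spaces. We first show that the mechanism of Theorem 4.2 needs long steps.

**Theorem 5.1** *Let $\bar m>0$ satisfy $\|K\zeta\|^2\le\bar m\langle K\zeta,\zeta\rangle$ for all $\zeta$. Suppose that $\hat c>c$, that*
$$\bar\gamma<\frac2{\bar m}\Big(1-\frac c{\hat c}\Big),$$
*and that $R(x^k,x^{k+1})\ge\hat c$ for all $k$. Then $\|d^k\|$ decreases to zero, and every weak cluster point of $\{w^k\}$ lies in $Z$.*

*Proof* Put $\nu=(1-c/\hat c)/\bar m$. Since $\psi_c\ge0$, we have
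$$\psi_{\hat c}(\zeta)\ge(1-c/\hat c)\langle K\zeta,\zeta\rangle\ge\nu\|K\zeta\|^2.$$
Let $\delta^k=d^{k+1}-d^k$. By (7), $-\gamma_k\langle\delta^k,d^k\rangle\ge\nu\|\delta^k\|^2$. Therefore
$$\|d^{k+1}\|^2\le\|d^k\|^2-(2\nu/\bar\gamma-1)\|\delta^k\|^2.$$
So $\|d^k\|$ is nonincreasing and $\sum_k\|\delta^k\|^2<\infty$. By (8), $\|w^k\|=O(\sqrt k)$. Summation by parts gives
$$\sum_{k=n}^{2n-1}\gamma_k\|d^k\|^2=\langle d^n,w^n\rangle-\langle d^{2n},w^{2n}\rangle+\sum_{k=n}^{2n-1}\langle\delta^k,w^{k+1}\rangle.$$
By the Cauchy–Schwarz inequality, the right-hand side is at most
$$O(\sqrt n)+O(n)\Big(\sum_{k\ge n}\|\delta^k\|^2\Big)^{1/2}=o(n).$$
The left-hand side is at least $n\|d^{2n}\|^2\inf_k\gamma_k$. Hence $d^k\to0$, and Lemma 3.1(iv) completes the proof. □

**Corollary 5.1** *Let $t=2$, or let $t=0$ and $\alpha\beta\ge1$. Suppose that $\theta\mu_*>2/m_*$, and fix $N\ge1$. If $\bar\gamma<2/m_*$, there is a number $\hat c$, depending only on the parameters, such that (12) implies $d^k\to0$ for every problem (1) with $\|Q\|\le s$. If $\bar\gamma>2/m_*$, there is no such number, even for quadratic instances.*

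*Proof* The second assertion is Theorem 4.2. For the first, it suffices to show that $\bar m=m_*$ is allowed in Theorem 5.1.

If $t=2$, then $K$ is self-adjoint and positive, and
$$\langle K\zeta,\zeta\rangle\le\alpha\|p\|^2+2s\|p\|\|e\|+\|e\|^2/\beta\le m_*\|\zeta\|^2.$$
Hence $K^2\preceq m_*K$.

If $t=0$ and $\alpha\beta\ge1$, then
$$\begin{aligned}\|K\zeta\|^2&\le\|\alpha p-Q^*e\|^2+\alpha\beta\|Qp+e/\beta\|^2\\&=\alpha^2\|p\|^2+\|Q^*e\|^2+\alpha\beta\|Qp\|^2+\tfrac\alpha\beta\|e\|^2\\&\le(\alpha+\beta s^2)\big(\alpha\|p\|^2+\|e\|^2/\beta\big)=m_*\langle K\zeta,\zeta\rangle.\qquad□\end{aligned}$$

The long steps can be kept if the test looks back to the start of the run. For $n\ge1$, let $\Gamma=\sum_{k<n}\gamma_k$. A bar over a vector will denote its mean over $k<n$ with weights $\gamma_k/\Gamma$, and $\overline{Cx}$ is the mean of the values $Cx^k$. Consider the test
$$\sum_{k<n}\gamma_k\langle Cx^k-\overline{Cx},x^k-\bar x\rangle\ge2c\sum_{k<n}\gamma_k\|Cx^k-\overline{Cx}\|^2.\tag{15}$$
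Any two sequences of vectors satisfy
$$\sum_{k<n}\gamma_k\langle a^k-\bar a,b^k-\bar b\rangle=\frac1{2\Gamma}\sum_{j,k<n}\gamma_j\gamma_k\langle a^j-a^k,b^j-b^k\rangle.\tag{16}$$
So (15) says that a weighted average of the quotients $R(x^j,x^k)$ is at least $2c$. It can be evaluated from two running vector sums and three running scalar sums.

**Theorem 5.2** *For all admissible parameters, including $\bar\gamma=+\infty$, if (15) holds for every $n$, then $\{w^k\}$ converges weakly to a point of $Z$.*

*Proof* Fix $w^*=(x^*,u^*)\in Z$. All sums run over $k<n$. Put
$$P=\sum\gamma_k\langle K\zeta^k,\zeta^k\rangle,\qquad S=\sum\gamma_k\psi_c(\zeta^k),$$
$$V=\sum\gamma_k\|Cx^k-\overline{Cx}\|^2,\qquad W=\sum\gamma_k\langle Cx^k-\overline{Cx},p^k\rangle.$$

First apply (6) to the pairs $w^k,w^*$. By cocoercivity and convexity of the squared norm,
$$\begin{aligned}\sum\gamma_k\langle d^k,w^k-w^*\rangle&\ge P-W+c_0\Gamma\|\overline{Cx}-Cx^*\|^2-\Gamma\langle\overline{Cx}-Cx^*,\bar p\rangle\\&\ge P-W-\frac{\Gamma\|\bar p\|^2}{4c_0}.\end{aligned}\tag{17}$$
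Next apply (6) to all pairs $w^j,w^k$. By (16) and (15),
$$\sum\gamma_k\langle d^k,w^k-\bar w\rangle\ge P-\Gamma\langle K\bar\zeta,\bar\zeta\rangle+2cV-W.\tag{18}$$

We add (17) and (18). On the right-hand side, Young's inequality gives $2P+2cV-2W\ge2S$. Moreover, $K\bar\zeta=(w^0-w^n)/\Gamma$. So by Lemma 3.1(i), the two remaining terms are together at least $-\kappa'\|w^n-w^0\|^2/n$, where $\kappa'$ does not depend on $n$.

With $r_k=\|w^k-w^*\|$, the left-hand sides add up to
$$r_0^2-r_n^2+\sum\gamma_k^2\|d^k\|^2+\langle w^n-w^0,\bar w-w^*\rangle.$$
By (4), $\sum\gamma_k^2\|d^k\|^2\le\theta S$. Consequently,
$$(2-\theta)S\le r_0^2-r_n^2+(r_0+r_n)\max_{k<n}r_k+\frac{\kappa'(r_0+r_n)^2}n.\tag{19}$$

Suppose that $\{r_k\}$ is unbounded. Then there are infinitely many $n$ with $r_n\ge\max_{k<n}r_k$, and $r_n\to\infty$ along them. For these $n$, (19) gives
$$(2-\theta)S\le r_0^2+r_0r_n+4\kappa'r_n^2/n=o(r_n^2).$$
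But (8) and Lemma 3.1(i) give $r_n^2\le r_0^2+O(S)$, a contradiction.

Hence $\{r_k\}$ is bounded. By (19), $S$ is bounded in $n$, and so $\sum_{k\ge0}\|d^k\|^2<\infty$. By (8), $\|w^k-w^*\|$ then converges for every $w^*\in Z$. Lemmas 3.1(iv) and 2.1(ii) finish the proof. □

**Remark 5.1** Theorem 5.2 yields a method that does not need $c_0$. Start with any $c>0$. Whenever (15) fails, halve $c$, choose $\alpha,\beta$ satisfying (3), and restart from the current point. By (16), the test cannot fail once $2c\le c_0$. So there are finitely many restarts, and the iterates converge weakly to a point of $Z$. Each iteration still evaluates $C$ once.

## 6 Relations to other existing methods

### 6.1 Case 1

In the unrelaxed Vũ–Condat method, the next primal iterate is the resolvent output $y^k$. A quotient at consecutive iterates therefore measures $h$ between $x^k$ and $y^k$, as in [7,8].

The same information would suffice here. Suppose that
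$$h(y^k)\le h(x^k)+\langle\nabla h(x^k),y^k-x^k\rangle+\frac{\|p^k\|^2}{4c},$$
which is a test of the kind used in linesearch methods [18]. Convexity then gives $\langle Cx^k-Cx^*,y^k-x^*\rangle\ge-\|p^k\|^2/(4c)$. By (6), $\langle d^k,w^k-w^*\rangle\ge\psi_c(\zeta^k)$, which is the inequality behind the convergence proof in [1]. However, the extended method never evaluates $h$ or $C$ at $y^k$.

In Theorem 4.1, the Lipschitz quotient equals $\ell$ on the whole real plane spanned by the primal iterates. So further Lipschitz or descent tests inside that plane do not help.

### 6.2 Case 2

Johnstone and Eckstein [10] obtain a projective splitting method with backtracking for an unknown cocoercivity constant. It evaluates the forward operator at the resolvent output, and each trial stepsize costs another evaluation. Our examples do not apply to it. Remark 5.1 instead keeps the iteration of [1] and repeats no step.

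### 6.3 Case 3

For the Halpern iteration, testing cocoercivity at consecutive iterates is enough to drive the residual to zero [9]. Theorem 5.1 is a counterpart for the extended method with short steps. Corollary 5.1 shows what this costs. For the parameters in Remark 4.1, with $t=2$, the critical cap is below $1/3$. By comparison, steplengths above $2$ are reported as an advantage of the method in [1, Sect. 5.4].

## 7 Conclusions

The constant in Dong's convergence condition cannot be replaced by a Lipschitz quotient of the iterates, even for convex quadratic programs. Under (11), or in the presence of relative errors, it cannot be replaced by cocoercivity quotients over a bounded window either. No safety factor repairs these failures. For the error-free method, a capped steplength restores vanishing residuals under the local cocoercivity test, and a test averaged over the whole history restores weak convergence.

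Three questions remain. The first is whether the examples can be made to work for an open set of starting points. The second is the exact set of parameters for which a local cocoercivity test suffices when there is no cap. The third is whether the rule of Remark 5.1 can be allowed to increase $c$ infinitely often.
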